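# The Switching Complexity of Best Arm Identification for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2026) showed that fixed-confidence Best Arm Identification (BAI) under an unknown baseline shift takes about as many samples as in a linear bandit with shifted features. A linear bandit can collect those samples in a few long runs, whereas Kim's algorithm redraws its arm in every round. We determine how far the number of arm switches can be reduced. On small-gap instances of Kim's model, the number of switches must be of the order of the full sample complexity, however many samples are allowed. More generally, let the baseline react with lag $D$, and allow $b$ samples per switch. We prove an instance-dependent lower bound for every $D$ and $b$, and attain it at high confidence, up to absolute constants in the bound and in the scale of the parameter. For small gaps, the optimal saving is a factor $\log^3(2\min\{D,b\})$. For very long runs against an oblivious baseline, a Hamming-distance design replaces the $\mathcal{XY}$-design. For a fixed gap $\Delta$ and a learner willing to wait, the evidence carried by one switch grows as $D^{\Theta(\Delta)}$.

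## 1 Introduction

In fixed-confidence BAI, a learner samples arms until it can name the best one with error probability at most $\delta$. For linear rewards, the required number of samples is the value of an experimental design problem (Soare et al., 2014; Fiez et al., 2019). The order of the samples within a phase is irrelevant, so each arm can be pulled in one uninterrupted run. The number of switches therefore need not grow as $\delta\to0$.

The **semiparametric reward model** (Greenewald et al., 2017; Krishnamurthy et al., 2018) adds an unknown baseline $\nu_t$ shared by all arms:
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t .$$
Kim (2026) identified a shifted linear benchmark $\tau^\star$ for this model and gave an algorithm, SP-BAI, that uses $\tilde{\mathcal O}(\tau^\star+d^2)$ samples. SP-BAI cancels the baseline by randomizing in every round. We ask how much of the resulting switching is necessary.

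**Motivating Examples.**

- *Clinical trials.* Changing a clinic's protocol can cost far more than recording another outcome, while the patient population drifts throughout.
- *Ad selection.* Impressions are plentiful, but redeploying a page is expensive. Traffic may respond to a deployment after a delay.

**Lagged Baselines.** We let $\nu_t$ depend on the history up to round $t-D$. Kim's model is $D=1$, and $D=\infty$ gives a sequence fixed in advance.

### 1.1 Research Questions

- **Q1.** Given a lag $D$ and $b$ samples per switch, how many switches does transductive BAI require?
- **Q2.** Can that number be attained without knowing $\theta^\star$?

The lower bound must handle a learner that waits for a favorable stretch of the baseline before switching. The upper bound must extract from one switch an amount of evidence that grows with the run length, although averaging does not remove the baseline.

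### 1.2 Result Overview and Contribution

Put $\ell=\log_2(2\min\{D,b\})$ and $\Lambda=\log_2(2b)$. The evidence that one switch provides against an error of size $x$ in a reward difference is described by
$$\psi(x)=\underbrace{\min\{\ell^3x^2,\ \ell\}}_{\psi_1(x)}+\underbrace{\min\{\cosh(\ell x)-1,\ \Lambda|x|\}}_{\psi_2(x)}. \tag{1}$$

- **Lower bound.** We bound the number of switches through a design problem in which $\psi$ replaces the square (Theorem 1).
- **Algorithm.** We give two single-switch experiments, which attain $\psi_1$ and $\psi_2$, and combine them into a matching algorithm (Theorem 2).
- **Consequences.** At high confidence, the optimal number of switches is as follows. Corollary 1 gives the exact conditions.

| Regime | Switches divided by $\log(1/\delta)$ |
|---|---|
| Small gaps, $D=1$, any $b$ | $\Theta(\tau^\star)$ |
| Small gaps, any $D$ and $b$ | $\Theta(\tau^\star/\ell^3)$ |
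| $D=\infty$, large $b$ | $\Theta(1/(\mathsf d_H\ell))$, with $\mathsf d_H$ a Hamming design value |
| Two arms, fixed gap $\Delta$, large $D$, $b\ge2^D$ | $D^{-\Theta(\Delta)}$ |

**Comparison with Prior Work.** Kim (2026), and Zierahn et al. (2026) for unstructured arms, bound the number of samples. The first row strengthens Kim's lower bound from samples to switches.

The closest lower bound on switches is due to Dekel et al. (2014). For unstructured arms and constant confidence, their multi-scale random walk limits the information per switch to $\mathcal O(\Delta^2\log^3n)$ over $n$ rounds. Our bound applies to arbitrary features and all $\delta\le1/10$, replaces $n$ by $\min\{D,b\}$, and identifies the regimes where the quadratic rate is no longer the answer. Appendix A credits the techniques we build on.

### 1.3 Notations

We write $[K]=\{1,\dots,K\}$ and $\Delta^{(K)}$ for the probability simplex. The map $\operatorname{clip}_J$ is the projection onto an interval $J$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, never logarithms, and $c,C>0$ are absolute constants that may vary. Inverses of singular matrices are taken on their ranges.

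## 2 Setup and Preliminaries

### 2.1 Semiparametric Bandits with a Lag

The learner samples from $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$. It must find the unique maximizer $z^\star$ of $z^\top\theta^\star$ over a finite target set $\mathcal Z$ with $|\mathcal Z|\ge2$. The noises $\eta_t$ are centered and $1$-sub-Gaussian, and are independent of one another and of the learner's randomness.

A baseline is *admissible* if each $\nu_t$ is a function of $(a_1,r_1,\dots,a_{t-D},r_{t-D})$, and is constant when $t\le D$. The lag $D\in\{1,2,\dots,\infty\}$ is known. We keep Kim's normalization.

**Assumption 1 (Boundedness).** All source features, all target features and $\theta^\star$ lie in the Euclidean unit ball, and $|\nu_t|\le1$.

### 2.2 Fixed-confidence BAI with a Switching Budget

An algorithm is *$\delta$-correct* if it outputs a wrong target with probability at most $\delta$, for every parameter with a unique best target and every admissible baseline satisfying Assumption 1. Let $\tau$ be its stopping time and let $S=\#\{2\le t\le\tau:a_t\ne a_{t-1}\}$.

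For $b\ge1$, the *switching complexity* $s^\star$ is the least integer $s\ge1$ for which some $\delta$-correct algorithm satisfies
$$\mathbb P_{\theta^\star}[S\le s,\ \tau\le bs]\ge1/2 \tag{2}$$
under every admissible baseline. High-probability guarantees imply (2), and so do bounds in expectation, at the cost of a factor $4$.

### 2.3 The Shifted Linear Benchmark

Let $v_i=x_i-x_1$, $V=\operatorname{span}\{v_i\}$ and $\Sigma_p=\sum_ip_iv_iv_i^\top$. For a parameter $\theta$ with best target $z^\star$, put $\Delta_z=(z^\star-z)^\top\theta$ and $\Delta_{\min}=\min_{z\ne z^\star}\Delta_z$. Kim's benchmark is
$$\tau^\star(\theta)=\min_{p\in\Delta^{(K)}}\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{\Sigma_p^{-1}}}{\Delta_z^2}.$$
We assume it is finite, which means $\mathcal Z-\mathcal Z\subseteq V$.

## 3 Lower Bounds

We first define the design value that governs switches.

**Definition 1 (Information per switch).** Let
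$$\operatorname{Alt}(\theta)=\{w:\|w\|_2\le1,\ (z^\star-z)^\top w\ge\Delta_z\text{ for some }z\ne z^\star\},$$
$$\mathcal I(\theta)=\max_{p\in\Delta^{(K)}}\ \min_{w\in\operatorname{Alt}(\theta)}\ \sum_{i=1}^Kp_i\,\psi(v_i^\top w),$$
where a minimum over the empty set is $+\infty$.

**Theorem 1 (Lower bound on switches).** *Let the noise be standard Gaussian, $\|\theta^\star\|_2\le0.9$ and $\delta\le1/10$. For every $D$ and $b$, any $\delta$-correct algorithm that satisfies (2) under every deterministic baseline sequence has*
$$s\cdot\mathcal I(128\,\theta^\star)\gtrsim\log(1/\delta).$$

**Discussion.** The budget is required only against sequences fixed in advance. Reactive baselines enter through the demand for correctness. The alternative instances in the proof satisfy Assumption 1, which is why $\operatorname{Alt}$ includes a norm constraint.

To evaluate $\mathcal I$, we use two constants that depend only on the features:
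$$\mu=\min_{w\in V,\ \|w\|_2=1}\max_i|v_i^\top w|,\qquad \mathsf d_H=\max_{p\in\Delta^{(K)}}\ \min_{w\not\perp\mathcal Z-\mathcal Z}\ \sum_ip_i\mathbf 1\{v_i^\top w\ne0\}.$$

**Proposition 1 (Evaluating the design).**

1. *If $\tau^\star(\theta)\ge2d\max\{\ell^2,\mu^{-2}\}$, then $\ell^3/(2\tau^\star(\theta))\le\mathcal I(\theta)\le4\ell^3/\tau^\star(\theta)$.*
2. *There are $R_0,R_1>0$, depending only on $\mathcal X$ and $\mathcal Z$, such that $\mathsf d_H\ell\le\mathcal I(\theta)\le3\mathsf d_H\ell$ whenever $D\ge b$, $\|\theta\|_2\le R_0$ and $\ell\Delta_{\min}\ge R_1$.*
3. *If $\mathcal X=\mathcal Z=\{e_1,e_2\}$ and the gap is $\Delta\le1$, then $\mathcal I(\theta)=\psi(\Delta)$.*

**Discussion.** When $D=1$, we have $\ell=1$ for every $b$, so extra samples do not reduce the order of the bound in part 1.

When $\mathcal Z=\mathcal X$, the value $\mathsf d_H$ is the best relative distance of the linear code $w\mapsto(v_i^\top w)_i$ with weighted coordinates. It equals $1/(K-1)$ for one-hot features. For $K\ge2d$ features in general position it is at least $1/2$, because a hyperplane contains at most $d$ of them.

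## 4 Algorithm

**Roadmap.** We first build a routine that tests every candidate value $y$ of a single difference $u=v_i^\top\theta^\star$. We then distribute calls to it according to the design in Definition 1.

### 4.1 Single-Switch Experiments

Let $m=\lfloor(\ell-1)/8\rfloor$ and $M=4^m$, so that $M^2\le\sqrt{\min\{D,b\}}$. Suppose first that $m\ge m_0$, a sufficiently large absolute constant.

A *window* consists of $M$ consecutive *cells* of $M$ rounds each. Let $\bar r_j$ be the average reward in cell $j$, and let $\xi_j$ be the average of $x_1^\top\theta^\star+\nu_t+\eta_t$ over that cell. Then $\bar r_j=\xi_j$ if the cell uses arm $1$, and $\bar r_j=\xi_j+u$ if it uses arm $i$. Since $M^2\le D$, the baseline in a window is determined before the window begins.

**The tree probe.** Choose a cell uniformly from $\{0,\dots,M-1\}$, with base-4 digits $\omega_1,\dots,\omega_m$, most significant first. Play arm $1$ before that cell and arm $i$ from that cell onward.

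At level $k$, the cells with leading digits $\omega_1,\dots,\omega_{k-1}$ form an interval with four quarters, numbered $0$ to $3$. Let $Y_k$ be the maximum of $\bar r_j$ over quarter $2$ minus its maximum over quarter $0$. With $\varepsilon=96/m$ and $\chi=\operatorname{clip}_{[-2\varepsilon,2\varepsilon]}$, return the function
$$F(y)=\sum_{k:\,\omega_k=1}\chi(Y_k-y)-\sum_{k:\,\omega_k=3}\chi(Y_k).$$

The maximum of a bounded sequence cannot drop substantially at many levels. One switch therefore gives about $m$ comparisons, each with error about $1/m$.

**The waiting probe.** Set
$$\rho=\frac{\log M}{20},\qquad A=\min\Big\{\frac{\sqrt M}4,\frac{\Lambda}{2m}\Big\},\qquad f(x)=\exp\big(\rho(\operatorname{clip}_{[-3,7]}(x)-7)\big).$$
Thus $A\ge1$ and $M^{-1/2}\le f\le1$.

At the start of a window, draw a threshold $T\in(0,M]$ with $\mathbb P[T\le t]=(t/M)^A$. Play arm $1$ and add up $f(\bar r_j)$ over the completed cells of this window. If the sum stays below $T$, repeat with a new window and a new threshold. Once the sum reaches $T$, play arm $i$ in the remaining cells of the window and return
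$$Q(y)=A\log\Big(1+\frac1T\sum_{j\text{ remaining}}f(\bar r_j-y)\Big).$$

Whatever the baseline, $Q(u)$ is dominated by a standard exponential variable. Lowering $y$ by $x$ typically multiplies the remaining sum by $e^{\rho x}$. To test values above $u$, the *mirrored* probe runs the same procedure on negated rewards and evaluates the result at $-y$.

**Algorithm 1: PROBE$(i,N)$.**

1. If $m\ge m_0$, run $N$ tree probes, then $N$ waiting probes, then $N$ mirrored probes. Let $\bar F,\bar Q^+,\bar Q^-$ be the sums of their outputs. Return
$$\Phi(y)=\frac{\bar F(y)^2}{8Nm\varepsilon^2}+\Big(\frac{\bar Q^+(y)}2-N\Big)_++\Big(\frac{\bar Q^-(y)}2-N\Big)_+ .$$
2. If $m<m_0$, draw a fair sign $\sigma_t$ in each of $N$ rounds. Play arm $i$ if $\sigma_t=1$ and arm $1$ otherwise. Let $\hat u$ be the average of $2\sigma_tr_t$, and return $\Phi(y)=N(\hat u-y)^2/40$.

**Proposition 2 (Performance of PROBE).** *Let $c_0=1/300$. PROBE$(i,N)$ makes at most $6N$ switches and returns a continuous function $\Phi\ge0$. For an absolute constant $c_1>0$, the following hold conditionally on any history before the call.*

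1. *The expected number of rounds is at most $4bN$.*
2. *$\mathbb E\,e^{\Phi(u)/2}\le e^4$.*
3. *With probability at least $1-3e^{-N/32}$,*
$$\Phi(y)+\Phi(u)\ge c_1N\psi(c_0(y-u))\quad\text{for all }y\text{ with }|y-u|\le4 .$$

### 4.2 Algorithm for Fixed-Confidence Transductive BAI

For a target $\hat z$, let $\Theta(\hat z)$ be the set of $\theta$ in the unit ball with $(\hat z-z)^\top\theta\le0$ for some $z\ne\hat z$.

**Algorithm 2: Switch-BAI.** For $j=\lceil\log_2K\rceil,\lceil\log_2K\rceil+1,\dots$, put $N=2^j$ and run the following phase.

1. **Estimation.** Obtain $\Phi_i$ from PROBE$(i,\lceil N/K\rceil)$ for each $i$. Let $\hat\theta$ minimize $\sum_i\Phi_i(v_i^\top\theta)$ over the unit ball, and let $\hat z$ be a best target under $\hat\theta$.
2. **Design.** Choose $p\in\Delta^{(K)}$ to maximize
$$\min_{\theta\in\Theta(\hat z)}\sum_ip_i\,\psi\big(c_0v_i^\top(\hat\theta-\theta)/2\big).$$
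3. **Verification.** Obtain $\Phi_i'$ from PROBE$(i,\lceil N(p_i+1/K)\rceil)$ for each $i$. Stop and output $\hat z$ if
$$\min_{\theta\in\Theta(\hat z)}\sum_i\Phi'_i(v_i^\top\theta)\ge2\big(\log(1/\delta)+j+4K\big).$$

**Computational Efficiency.** These optimization problems are not convex, and we do not claim a polynomial running time.

## 5 Upper Bounds and Near-Optimality

**Theorem 2 (Upper bound on switches).** *Under Assumption 1, Switch-BAI is $\delta$-correct. Let $I=\mathcal I(\theta^\star/1200)$ and*
$$\bar N=\frac{\log(1/\delta)+K^2+\log(2+1/I)}{I}+K\log K .$$
*Under every admissible baseline, $\mathbb E[S]\lesssim\bar N$ and $\mathbb E[\tau]\lesssim b\bar N$.*

**Discussion.** Markov's inequality gives $s^\star\lesssim\bar N$. Under the hypotheses of Theorem 1, for every $D$ and $b$ and all sufficiently small $\delta$, we obtain
$$\frac{\log(1/\delta)}{\mathcal I(128\,\theta^\star)}\ \lesssim\ s^\star\ \lesssim\ \frac{\log(1/\delta)}{\mathcal I(\theta^\star/1200)}. \tag{3}$$
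Substituting Proposition 1 into (3), and using $\tau^\star(a\theta)=\tau^\star(\theta)/a^2$, gives the following.

**Corollary 1.** *Let the noise be standard Gaussian and $\|\theta^\star\|_2\le0.9$. The following hold once $\delta$ is small enough in terms of the other parameters.*

1. *If $\tau^\star(\theta^\star)\ge Cd\max\{\ell^2,\mu^{-2}\}$, then*
$$s^\star\asymp\frac{\tau^\star(\theta^\star)\log(1/\delta)}{\log^3(2\min\{D,b\})}.$$
2. *If $D\ge b$, $\|\theta^\star\|_2\le R_0/128$ and $\ell\Delta_{\min}\ge1200R_1$, then*
$$s^\star\asymp\frac{\log(1/\delta)}{\mathsf d_H\log(2b)}.$$
3. *For two one-hot arms with a fixed gap $\Delta\le1/128$, all sufficiently large finite $D$, and all $b\ge2^D$,*
$$D^{-C\Delta}\log(1/\delta)\le s^\star\le D^{-c\Delta}\log(1/\delta).$$

SP-BAI makes no more switches than it takes samples. When $D=1$, $\tau^\star\ge d^2$ and part 1 applies, it is therefore optimal in switches up to logarithmic factors, even among algorithms allowed far more samples. In the regime of part 1, saving a large factor $R$ requires both the lag and the number of samples per switch to be $\exp(\Omega(R^{1/3}))$.

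In part 2, the leading term no longer depends on the gaps. For $\mathcal Z=\mathcal X$ with $K\ge2d$ features in general position, it does not depend on the dimension either.

## 6 Conclusion

Semiparametric and linear BAI need comparable numbers of samples but very different numbers of switches. The design built from (1) describes the difference at high confidence for every lag and every ratio of samples to switches. We have not optimized the absolute constants, which are large. The sharp constant in $D^{\Theta(\Delta)}$, the lower-order terms in Theorem 2 and an efficient implementation remain open.

# Supplementary Materials

## A Additional Discussion of Related Work

**Semiparametric Bandits and BAI.** Kim et al. (2025) and Kim (2026) develop experimental designs for orthogonalized regression. Zierahn et al. (2026) treat adversarial common shifts for unstructured arms and observe that randomized sampling is necessary. These algorithms randomize in every round. Case 2 of PROBE is the action centering of Greenewald et al. (2017). The separation of estimation from verification follows Karnin (2016), and the final change of measure in Appendix B is standard (Kaufmann et al., 2016).

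**Bandits with Switching Costs.** Dekel et al. (2014) and Gan (2026) study minimax regret for adversarial losses. The walk $W^1$ in Appendix B, and the count of its edges that cross a switch, come from Dekel et al. We add random restarts, which remove the dependence on the horizon. We also add two jump processes, which produce the nonquadratic parts of (1).

**Continual Counting.** Hiding a step in a bounded sequence is closely related to releasing prefix sums privately. Bairaktari et al. (2026) prove a $\log^{3/2}n$ lower bound for that problem by accumulating differences of subtree extrema along a path and comparing grandchildren of a node. Harrison and Leeman (2026) use a score on a four-ary tree. The tree probe uses the same device as Bairaktari et al., arranged here to give a martingale test of every value of $u$.

**Randomly Timed Interventions and Predictions.** Inference from a random intervention time goes back at least to Edgington (1975). Drucker (2013) and Qiao and Valiant (2019) choose a random time at which to predict a statistic of an arbitrary sequence. The waiting probe is in that spirit, and it uses a memoryless perturbation, as do Kalai and Vempala (2005). We are not aware of an earlier occurrence of the rate $\psi_2$.

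## B Proof of Theorem 1

Halt the algorithm, without an answer, just before it would exceed $s$ switches or $bs$ rounds. The truncated algorithm is still $\delta$-correct. Guarantees for admissible baselines extend to independent random mixtures of them by conditioning.

**Lemma 1.** *There are a random baseline sequence, independent of the learner and the noise, and a design $p\in\Delta^{(K)}$ with the following property. Let $P$ be the law of the truncated interaction under $\theta^\star$ and this baseline. For every $w$ with $\|w\|_2\le1/16$, some mixture of admissible baselines gives a law $P'$ under $\theta^\star-w$ with*
$$\operatorname{KL}(P,P')\lesssim s\sum_ip_i\,\psi(64\,v_i^\top w).$$

We first deduce the theorem. If $\operatorname{Alt}(128\theta^\star)$ is empty, there is nothing to prove. Otherwise it contains some $\tilde w$ with $\sum_ip_i\psi(v_i^\top\tilde w)\le\mathcal I(128\theta^\star)$. Set $w=\tilde w/64$. Then $\|\theta^\star-w\|_2<1$, and $(z^\star-z)^\top(\theta^\star-w)<0$ for some $z$. The bound in Lemma 1 is continuous in $w$, so an arbitrarily small perturbation lets us assume that $\theta^\star-w$ has a unique best target.

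The truncated algorithm outputs $z^\star$ with probability at least $1/2-\delta\ge0.4$ under $P$, and at most $\delta$ under $P'$. Data processing gives
$$\operatorname{KL}(P,P')\ge0.4\log(1/\delta)-\log2\ge0.09\log(1/\delta),$$
which proves the theorem. It remains to prove Lemma 1.

### B.1 The Baseline

Let $B=2^{h-1}$ be the least power of two that is at least $\min\{D,b\}$, so that $\ell\le h\le2\ell$. Put $\beta=16h$ and
$$\lambda(x)=\tfrac12\min\{1,e^{\beta(|x|-1/8)}\}.$$
For $a>0$, define a law $q_a$ on the grid $\beta^{-1}\mathbb Z$ by
$$q_a(x)=\frac1{4B}2^{-\beta|x|}e^{-a|x|}\qquad(x\ne0),$$
with the remaining mass, which is at least $1/2$, placed at zero. Then
$$\mathbb E_{q_a}e^{a|\zeta|}\le1+\frac1{2B},\qquad \log\frac{q_a(x)}{q_a(x+g)}\le\log(4B)\mathbf 1\{g\ne0\}+(\beta+a)|g| \tag{4}$$
for all grid points $x,g$.

Time is divided into independent *episodes*, whose rounds have local indices $0,1,\dots,B-1$. Within an episode we generate three independent walks
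$$W_t^k=W^k_{\pi_k(t)}+\zeta^k_t,\qquad k=1,2,3,$$
with independent increments. At the first round of an episode, every quantity indexed by $\pi_k(t)$ is defined to be zero.

- For $k=1$, the parent $\pi_1(t)$ is obtained by clearing the lowest nonzero binary digit of the local index, and $\zeta^1_t\sim\mathcal N(0,\beta^{-2})$.
- For $k=2$, the parent is $t-1$, and $\zeta_t^2\sim q_\beta$.
- For $k=3$, the parent is $t-1$, and $\zeta_t^3\sim q_{8\Lambda}$.

In each round we also draw a restart bit $J_t\sim\operatorname{Bernoulli}(\lambda(W_t^1+W_t^2))$. The episode ends after round $t$ if $J_t=1$ or if it has lasted $B$ rounds. With $\phi=\operatorname{clip}_{[-1/2,1/2]}$ and $W_t=\sum_kW_t^k$, the baseline is $\nu_t=\phi(W_t)$.

Consider an episode generated to its full length. Each $W^1_t$ is a sum of at most $h$ Gaussian increments, so $\mathbb Ee^{\beta|W_t^1|}\le2e^{h/2}$. By (4), $\mathbb Ee^{\beta|W_t^2|}\le e^{1/2}$. Hence
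$$\mathbb P[\text{an episode contains a restart}]\le Be^{-2h}e^{h/2}e^{1/2}=\tfrac{\sqrt e}{2}(2e^{-3/2})^h<\tfrac12 . \tag{5}$$
The increments of $W^3$ are independent of the episode boundaries. Thus (4) also gives, for every $t$,
$$\mathbb P[|W_t^3|>1/8]\le e^{1/2-\Lambda}\le1/b. \tag{6}$$

### B.2 The Alternative

Fix $w$ and put $\gamma_i=v_i^\top w$, so that $|\gamma_i|\le1/8$. Write $\kappa_i=\psi(64\gamma_i)$. Let $\bar\gamma_i$ be $\gamma_i$ rounded toward zero on the grid, and split $\gamma_i$ into three parts:
$$\gamma_i^{(1)}=\gamma_i-\bar\gamma_i,\qquad (\gamma_i^{(2)},\gamma_i^{(3)})=\begin{cases}(\bar\gamma_i,0)&\text{if }\cosh(2\beta\gamma_i)-1\le\Lambda|\gamma_i|,\\(0,\bar\gamma_i)&\text{otherwise.}\end{cases}$$
We claim that
$$h\beta^2(\gamma_i^{(1)})^2+h\mathbf 1\{\bar\gamma_i\ne0\}+\gamma_i^2+\Big[\cosh\big(2\beta(\gamma_i^{(1)}+\gamma_i^{(2)})\big)-1\Big]+\Lambda|\gamma_i^{(3)}|\lesssim\kappa_i . \tag{7}$$
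Each of the first three terms is at most $h\min\{\beta^2\gamma_i^2,1\}\le2\psi_1(64\gamma_i)$. For the last two, note that $2\beta\le64\ell$.

- In the first case of the split, the bracket is at most $\psi_2(64\gamma_i)$ and the last term vanishes.
- In the second case, the last term is at most $\psi_2(64\gamma_i)$. The bracket is at most $3\beta^2(\gamma_i^{(1)})^2$, because $\beta|\gamma_i^{(1)}|\le1$.

This proves (7).

If $D\ge b$, put $a_t^-=1$. If $D<b$, put $a_t^-=a_{t-D}$, with $a_t=1$ for $t\le0$. The alternative baseline is
$$\nu'_t=\phi(W_t)+x_{a_t^-}^\top w .$$
Given the walks, it is admissible and bounded by $1$.

### B.3 Bounding the Divergence

Put $g_t^k=\gamma^{(k)}_{a_t}-\gamma^{(k)}_{a_t^-}$, $g_t=\sum_kg_t^k$ and $\partial^k_t=g^k_t-g^k_{\pi_k(t)}$. Define $U_t^k=W_t^k$ under $P$, and $U_t^k=W_t^k-g_t^k$ under $P'$. Write $U_t=\sum_kU_t^k$ and $\lambda_t=\lambda(U_t^1+U_t^2)$.

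Add the learner's random seed and all $U_t^k$ and $J_t$ to the transcript, which can only increase the divergence. The action $a_t$ is then the same function of the past under both laws. We reveal the rest of round $t$ in three steps.

*The walks.* The increment $U_t^k-U^k_{\pi_k(t)}$ is $\zeta^k_t$ under $P$ and $\zeta^k_t-\partial^k_t$ under $P'$. By (4) and $|\partial_t^k|\le1/2$, the conditional divergence is at most
$$\tfrac12\beta^2(\partial_t^1)^2+Ch\,\mathbf 1\{\partial^2_t\ne0\text{ or }\partial_t^3\ne0\}+8\Lambda|\partial^3_t| . \tag{8}$$

*The restart bit.* Its mean is $\lambda_t$ under $P$. Under $P'$ its mean is $\lambda'=\lambda_te^x\le1/2$, where $|x|\le\beta|g^1_t+g^2_t|$. The divergence is at most
$$\frac{(\lambda_t-\lambda')^2}{\lambda'(1-\lambda')}\le4\lambda_t\big[\cosh(\beta(g_t^1+g_t^2))-1\big]. \tag{9}$$

*The reward.* It is Gaussian with variance one. Its mean is $x_{a_t}^\top\theta^\star+\phi(U_t)$ under $P$, and $x_{a_t}^\top\theta^\star+\phi(U_t+g_t)-g_t$ under $P'$. These means differ by at most $|g_t|\le1/4$, and they agree when $|U_t|\le1/4$. Since $\lambda_t=1/2$ whenever $|U_t^1+U_t^2|>1/8$, the divergence is at most
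$$\tfrac12|g_t|^2\big(2\lambda_t+\mathbf 1\{|U_t^3|>1/8\}\big). \tag{10}$$

By the chain rule, $\operatorname{KL}(P,P')$ is at most the $P$-expectation of (8)–(10) summed over the rounds played. Inside this expectation, we may replace $\lambda_t$ by $J_t$.

Write $\alpha_t=(a_t,a_t^-)$, and assign charges to arms, with multiplicity, as follows.

1. If $t$ does not begin an episode and $\alpha_t\ne\alpha_{\pi_1(t)}$, charge $1/h$ to each of the four arms in these pairs.
2. If $t$ does not begin an episode and $\alpha_t\ne\alpha_{t-1}$, charge $1$ to each of the four arms in these pairs.
3. If $a_t\ne a_t^-$, charge $1$ to both arms for each of the following that occurs: $t$ begins an episode, $J_t=1$, or $|U_t^3|>1/8$.

Let $N_i$ be the expected total charge to arm $i$ under $P$. It does not depend on $w$. Rules 1 and 2 cover (8) at rounds that do not begin an episode. Rule 3 covers (8) at the other rounds, as well as (9) and (10). Using (7) and
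$$\cosh(x-y)-1\le(\cosh2x-1)+(\cosh2y-1),$$
we obtain
$$\operatorname{KL}(P,P')\lesssim\sum_iN_i\kappa_i . \tag{11}$$

### B.4 Counting the Charges

The pair $\alpha_t$ changes at most $2s+1\le3s$ times, so rule 2 applies at most $3s$ times.

For a change at time $t_0$, at most $h$ rounds $t$ satisfy $\pi_1(t)<t_0\le t$. Indeed, within an episode, the intervals $(\pi_1(t),t]$ of any one length are disjoint, and there are fewer than $h$ lengths. Rule 1 therefore applies at most $3sh$ times.

For rule 3, the rounds with $a_t\ne a_t^-$ are covered by at most $s+1$ intervals of length $B$. If $D\ge b$, use $s$ fixed intervals covering the horizon. If $D<b$, start one interval at round $1$ and one at each switch.

Each interval starts at a stopping time, and the episodes that begin later are independent of the past at that time. The first such episode without a restart covers the rest of the interval. By (5), an interval meets at most $1+2=3$ episodes in expectation. Each episode has one first round and at most one restart. Together with (6), this shows that rule 3 applies at most $6(s+1)+s\le13s$ times in expectation.

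Hence $\sum_iN_i\le12s+12s+26s=50s$. Choose $p\in\Delta^{(K)}$ with $50s\,p_i\ge N_i$ for all $i$. Lemma 1 follows from (11). ∎

## C Proof of Proposition 1

**Part 1.** By Kiefer and Wolfowitz (1960), there is a design $p^G$ whose matrix is nonsingular on $V$ and satisfies $\max_i\|v_i\|^2_{\Sigma_{p^G}^{-1}}\le d$. For any design $p$, put $\bar p=(p+p^G)/2$. Then
$$(v_i^\top w)^2\le2d\,\|w\|^2_{\Sigma_{\bar p}}\quad\text{for all }i,w. \tag{12}$$
Also, $\ell^3x^2\le\psi(x)\le2\ell^3x^2$ for $|x|\le1/\ell$.

For the upper bound, fix $p$. Some $y=z^\star-z$ has $\|y\|^2_{\Sigma_{\bar p}^{-1}}\ge\tau^\star\Delta_z^2$. Set
$$w=\Delta_z\Sigma_{\bar p}^{-1}y\big/\|y\|^2_{\Sigma_{\bar p}^{-1}}\in V.$$
Then $y^\top w=\Delta_z$ and $\|w\|_{\Sigma_{\bar p}}^2\le1/\tau^\star$. By (12), $\max_i|v_i^\top w|\le\min\{1/\ell,\mu\}$. Thus $w\in\operatorname{Alt}(\theta)$ and $\sum_ip_i\psi(v_i^\top w)\le4\ell^3/\tau^\star$.

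For the lower bound, let $p$ attain $\tau^\star$. By Cauchy–Schwarz, every $w\in\operatorname{Alt}(\theta)$ has $\|w\|^2_{\Sigma_{\bar p}}\ge1/(2\tau^\star)$. Shrink $w$ until equality holds, which increases no $\psi(v_i^\top w)$. Now (12) gives $|v_i^\top w|\le1/\ell$, so $\sum_i\bar p_i\psi(v_i^\top w)\ge\ell^3/(2\tau^\star)$.

**Part 2.** Only finitely many sets occur as $\{i:v_i^\top w\ne0\}$ with $w\not\perp\mathcal Z-\mathcal Z$. Fix a unit representative $w$ for each. If $R_0$ is small enough, then for every representative and every choice of $z^\star$, some $z$ has $|(z^\star-z)^\top w|\ge2R_0\ge\Delta_z$. Hence $w$ or $-w$ lies in $\operatorname{Alt}(\theta)$. Since $\Lambda=\ell$, we have $\psi(x)\le3\ell\,\mathbf 1\{x\ne0\}$ for $|x|\le2$, and the upper bound follows.

Choose $R_1$ so that any target difference in the span of a subset of the $v_i$ has a representation in that subset with coefficients of total absolute value below $R_1$. Take $w\in\operatorname{Alt}(\theta)$ with $(z^\star-z)^\top w\ge\Delta_z$, and let $J=\{i:|v_i^\top w|\le1/\ell\}$.

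If $\{v_i:i\in J\}$ spanned $z^\star-z$, we would have $\Delta_z<R_1/\ell$, contrary to the hypothesis. Some vector is therefore orthogonal to these $v_i$ but not to $z^\star-z$. The design attaining $\mathsf d_H$ consequently puts mass at least $\mathsf d_H$ outside $J$, where $\psi(v_i^\top w)\ge\ell$.

**Part 3.** Here $v_1=0$, and the smallest value of $|v_2^\top w|$ on $\operatorname{Alt}(\theta)$ is $\Delta$. ∎

## D Proof of Proposition 2

We repeatedly use the following fact: if $X\ge0$ and $\mathbb P[X>t]\le2e^{-t}$ for all $t\ge0$, then $\mathbb Ee^{X/2}\le3$.

### D.1 The Case $m<m_0$

We have
$$2\sigma_tr_t-u=\sigma_t\big((x_i+x_1)^\top\theta^\star+2\nu_t+2\eta_t\big).$$
Given the past, this variable is centered and sub-Gaussian with variance proxy $16+4=20$. Hence $\mathbb P[\Phi(u)>t]\le2e^{-t}$. Moreover, $\Phi(y)+\Phi(u)\ge N(y-u)^2/80$. Since $\ell$ is bounded in this case, $\psi(c_0x)\lesssim x^2$ for $|x|\le4$. The call lasts $N$ rounds, so all the claims follow.

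From now on, let $m\ge m_0$. Given the history before a window, the vector $\xi$ is independent of the digits or threshold drawn for that window. Call the window *regular* if $\max_j|\xi_j|\le3$. By the sub-Gaussian bound for the averaged noise, its conditional probability of being irregular is at most $2Me^{-M/2}$.

### D.2 The Tree Probe

**Validity.** Let $E_k$ be $Y_k$ computed with $\xi$ in place of $\bar r$. It is determined by $\xi$ and $\omega_1,\dots,\omega_{k-1}$.

If $\omega_k=1$, the switch lies between quarters $0$ and $2$, so $Y_k=E_k+u$. If $\omega_k=3$, both quarters precede the switch, so $Y_k=E_k$. Therefore
$$F(u)=\sum_{k=1}^m\big(\mathbf 1\{\omega_k=1\}-\mathbf 1\{\omega_k=3\}\big)\chi(E_k).$$
In each probe, reveal $\xi$ first and then the digits in order. This makes $\bar F(u)$ a sum of $Nm$ martingale differences bounded by $2\varepsilon$. By Azuma's inequality, the first term $\Phi^0$ of $\Phi$ satisfies $\mathbb P[\Phi^0(u)>t]\le2e^{-t}$.

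**Power.** Call level $k$ *calm* if $|E_k|\le\varepsilon$. At a calm level, the *preferred digit* is $1$. At any other level, it is whichever of $0$ and $2$ indexes the quarter with the smaller maximum of $\xi$.

The preferred digit is determined before $\omega_k$ is revealed. The number of levels at which it is chosen is therefore $\operatorname{Binomial}(m,1/4)$, which is at least $m/8$ with probability at least $1-e^{-m/32}$.

The maximum of $\xi$ over the current interval never increases with the level. It falls by more than $\varepsilon$ whenever the preferred digit is chosen at a level that is not calm. In a regular window, this happens at most $6/\varepsilon=m/16$ times.

Thus, with conditional probability at least $1/4$, the probe is *good*, meaning that at least $m/16$ calm levels have digit $1$. By the Azuma–Hoeffding inequality, at least $N/8$ probes are good, except with probability $e^{-N/32}$.

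As the argument moves from $u$ to $y$, all terms of $\bar F$ move in the same direction. Each calm level with digit $1$ moves by at least $\min\{|y-u|,\varepsilon\}$. Hence
$$|\bar F(y)-\bar F(u)|\ge\frac{Nm}{128}\min\{|y-u|,\varepsilon\}.$$
Since $m\asymp\ell$ and $\varepsilon=96/m$, this gives
$$\Phi^0(y)+\Phi^0(u)\ge\frac{(\bar F(y)-\bar F(u))^2}{16Nm\varepsilon^2}\gtrsim N\psi_1(y-u)\quad\text{for all }y. \tag{13}$$

### D.3 The Waiting Probe

**Duration.** In a window, put $G=\sum_jf(\xi_j)\in[\sqrt M,M]$. The observed averages equal $\xi_j$ until the threshold is reached, so the probe ends in this window exactly when $T\le G$. Given the past and $\xi$, this has probability $(G/M)^A\ge M^{-A/2}$.

The expected number of windows is therefore at most $M^{A/2}=2^{mA}\le\sqrt{2b}$. The expected number of rounds is at most $M^2\sqrt{2b}\le\sqrt2\,b$.

**Validity.** In the final window, let $X=A\log(G/T)$. Given the past, $\xi$ and the event $T\le G$,
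$$\mathbb P[X>t]=\frac{(Ge^{-t/A}/M)^A}{(G/M)^A}=e^{-t}.$$
Let $G'$ be the sum of $f(\xi_j)$ over the remaining cells. Each cell contributes at most $1$, so
$$G-T-1\le G'\le G-T. \tag{14}$$
The upper bound gives $Q(u)\le X$. Hence $\mathbb Ee^{\bar Q^+(u)/2}\le2^N$, and the second term $\Phi^+$ of $\Phi$ satisfies $\mathbb P[\Phi^+(u)>t]\le e^{-t}$.

**Power.** Call the probe *good* if its final window is regular and $X\ge1$. Summing over the windows that are started, the probability that any is irregular is at most
$$M^{A/2}\cdot2Me^{-M/2}\le2M^{1+\sqrt M/8}e^{-M/2}\le0.1 .$$
The probe is thus good with conditional probability at least $e^{-1}-0.1\ge1/4$. As before, at least $N/8$ probes are good, except with probability $e^{-N/32}$.

In a good probe, $G-T\ge G(1-e^{-1/A})\ge G/(2A)$. Since $G/(4A)\ge1$, (14) gives $G'\ge G/(4A)\ge T/(4A)$. For $0\le x\le4$, regularity gives $f(\xi_j+x)=e^{\rho x}f(\xi_j)$. Therefore
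$$Q(u-x)\ge A\log\Big(1+\frac{e^{\rho x}}{4A}\Big).$$
Put $\Gamma=e^{\rho x/2}\in[1,M^{1/10}]$. There are two cases.

- If $\Gamma\le4A$, the right side is at least $A\log(1+\Gamma/(4A))\ge\Gamma/8$.
- If $\Gamma>4A$, then $A<\sqrt M/4$, so $A=\Lambda/(2m)$. The right side is at least $A\log\Gamma=A\rho x/2\ge\Lambda x/60$.

For $m\ge9$ we have $\ell\le9m$, and so $c_0\ell\le\rho/2$. In both cases, $Q(u-x)\ge\psi_2(c_0x)/60$. Since every $Q$ is nonnegative,
$$\Phi^+(u-x)\ge N\Big(\frac{\psi_2(c_0x)}{960}-1\Big)_+\quad\text{for all }0\le x\le4. \tag{15}$$
The same argument applies to the mirrored probes at $u+x$.

### D.4 Combining the Probes

Each probe makes at most one switch on entry and one afterward, for a total of at most $6N$. The expected number of rounds is at most $(1+2\sqrt2)bN\le4bN$. The three tail bounds hold conditionally on the preceding probes, so $\mathbb Ee^{\Phi(u)/2}\le27\le e^4$.

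For the last claim, suppose that (13), (15) and its mirrored version hold, and put $x=|y-u|$. If $\psi_2(c_0x)\ge1920$, then (15) contributes at least $N\psi_2(c_0x)/1920$, and adding (13) proves the claim.

Otherwise $\psi_2(c_0x)\le1920\,\psi_1(c_0x)$, because $\psi_2\le\psi_1$ on $[0,1/\ell]$ and $\psi_1=\ell\ge1$ beyond that interval. In this case (13) alone suffices. ∎

## E Proof of Theorem 2

Write $u_i=v_i^\top\theta^\star$.

### E.1 Correctness

If $\hat z\ne z^\star$, then $\theta^\star\in\Theta(\hat z)$. A wrong output in phase $j$ therefore requires
$$\sum_i\Phi_i'(u_i)\ge2\big(\log(1/\delta)+j+4K\big).$$
Applying Proposition 2 to the calls in turn gives $\mathbb E\exp(\frac12\sum_i\Phi'_i(u_i))\le e^{4K}$. The displayed event thus has probability at most $\delta e^{-j}$, and these bounds sum to less than $\delta$.

### E.2 Bounding Switches and Samples

Note that $c_0/4=1/1200$. For every $\theta\in\Theta(z^\star)$, the vector $c_0(\theta^\star-\theta)/4$ belongs to $\operatorname{Alt}(c_0\theta^\star/4)$. Hence some design $p^\star$ satisfies
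$$\sum_ip_i^\star\,\psi\big(c_0v_i^\top(\theta^\star-\theta)/4\big)\ge I\quad\text{for all }\theta\in\Theta(z^\star). \tag{16}$$
Here $I<\infty$ because $0\in\Theta(z^\star)$, and $I>0$ by compactness and $\mathcal Z-\mathcal Z\subseteq V$.

Consider a phase with $N\ge32K\log(100K)$ and $N\ge128K^2/(c_1I)$. Given the earlier phases, the following event has probability at least $1-6Ke^{-N/(32K)}-2e^{-4}\ge0.9$: claim 3 of Proposition 2 holds for all $2K$ calls, and both $\sum_i\Phi_i(u_i)$ and $\sum_i\Phi_i'(u_i)$ are at most $16K$.

Work on this event. Claim 3 applies at every $\theta$ in the unit ball, since $|v_i^\top(\theta-\theta^\star)|\le4$. By the choice of $\hat\theta$,
$$\frac{c_1N}K\sum_i\psi\big(c_0v_i^\top(\hat\theta-\theta^\star)\big)\le\sum_i\Phi_i(v_i^\top\hat\theta)+\sum_i\Phi_i(u_i)\le32K.$$
Thus $\psi(c_0v_i^\top(\hat\theta-\theta^\star))\le I/4$ for every $i$. By (16), $\hat\theta\notin\Theta(z^\star)$, so $\hat z=z^\star$.

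The function $\psi$ is even and nondecreasing on $[0,\infty)$, so $\psi((x+y)/2)\le\psi(x)+\psi(y)$. Applied to (16), this shows that the design problem in step 2 has value at least $3I/4$. Applied again to the chosen design $p$, it gives
$$\sum_ip_i\,\psi\big(c_0v_i^\top(\theta^\star-\theta)\big)\ge I/2\quad\text{for all }\theta\in\Theta(z^\star).$$
The verification statistic is therefore at least $c_1NI/2-16K$.

It follows that phase $j$ stops with conditional probability at least $0.9$ whenever
$$2^j\ge C\Big(\frac{\log(1/\delta)+K^2+j}{I}+K\log K\Big).$$
This inequality holds for all $j\ge j_\star$, for some $j_\star$ with $2^{j_\star}\lesssim\bar N$.

The sizes of the calls in phase $j$ sum to at most $3\cdot2^j+2K\le5\cdot2^j$. The expected total size of all calls is thus at most
$$5\sum_{j\le j_\star}2^j+5\sum_{k\ge1}2^{j_\star+k}10^{-k}\lesssim\bar N .$$
By Proposition 2, a call of size $N$ makes at most $6N$ switches and lasts at most $4bN$ rounds in conditional expectation. Hence $\mathbb E[S]\lesssim\bar N$ and $\mathbb E[\tau]\lesssim b\bar N$. ∎
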